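# Exact Tracking Through Decoupling Singularities: A Rank Test Near Periodic Motions, and Causal Inversion Without Minimum Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking by inversion normally rests on two hypotheses: the decoupling matrix stays invertible and, when there is no preview, the zero dynamics is stable. We show that the failure of the first can make the second unnecessary. The setting is a smooth square control-affine plant near a periodic motion along which the decoupling determinant has simple zeros. Each such crossing has an explicit exponent, assumed different from 1. Above 1 the crossing is *free*: it supplies one scalar control that moves the internal state without changing the output. Below 1 it is *pinned* and imposes one constraint. When the linearization is controllable between crossings, we give a finite necessary and sufficient test for tracking every sufficiently smooth nearby reference with zero error and finite gain to state and input. A second test, also necessary and sufficient, decides whether this can be done causally. Under nondegeneracy conditions, if all crossings are free, causal exact tracking is possible for an open dense set of internal dynamics, with no stability assumption. For mixed crossings, counting the two kinds determines when the unstable zeros generically disappear. We apply the results to a vehicle reversing with a trailer and to the ball and beam.

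**Keywords:** decoupling singularity; loss of relative degree; stable inversion; exact tracking; non-minimum phase; zero dynamics; preview; regular singular point.

## 1 Introduction

Input–output linearization faces two classical obstructions. The control law is undefined where the decoupling matrix $\Lambda$ loses rank. Where it is defined, it leaves no input with which to stabilize the internal dynamics. Borisevich [1] addresses the first obstruction by adding a homotopy column to $\Lambda$, which gives bounded control at the price of a tracking error. That work assumes minimum phase, and it ends by asking how wide a class of plants can be handled without a global linearization.

Behind this lies a question that does not depend on the method: *which plants can follow all nearby references exactly through their singularities, with bounded state and input, and which can do so without knowing the future?* We answer it near periodic motions with simple crossings. The references themselves need not be periodic.

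The two obstructions turn out to interact. At a crossing of the right kind, the same output is produced by a one-parameter family of continuous inputs. Choosing among them once per crossing is a discrete-time control of the zero dynamics, and it costs no tracking error.

**Contributions.** Throughout, the crossings are simple and their exponents differ from 1.

1. Local lemmas that describe a nondegenerate crossing for any number of inputs and any relative degree, and show that a free crossing can be passed causally (Lemmas 1–3).
2. Necessary and sufficient conditions for exact stable inversion, with unrestricted preview and with none (Theorem 1). Necessity assumes controllability between crossings. It applies to every finite-gain scheme, continuous or not.
3. A counting rule (Theorem 2). Suppose the crossings are nondegenerate, the free ones outnumber the pinned ones, and in no run of crossings does the excess of pinned ones exceed the internal dimension. Under a mild condition on the orbit, generic internal dynamics then has no unstable zeros.
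4. An explicit single-input plant with exponentially unstable zero dynamics that tracks all nearby references exactly and causally, and an exact criterion for the ball and beam (Section 9).

Section 2 reviews earlier work, and Sections 3–4 give the setup and an example. Sections 5–6 analyze one crossing. Sections 7–8 prove the two theorems, Section 9 applies them, and Sections 10–11 conclude.

## 2 Related work

**Singular tracking.** Hirschorn and Davis [3] studied which outputs can be followed through a singular point. Crouch, Ighneiwa and Lamnabhi-Lagarrigue [4] related the multiplicity and smoothness of the tracking inputs to singular differential equations; see also [5]. The role of a local exponent and the possibility of several continuations are therefore known. What we add is the effect of recurrent crossings on internal stability and causality, for a whole neighbourhood of references.

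**Singular virtual constraints.** The closest antecedent of our mechanism is due to Surov, Gusev and Shiriaev [6, 7]. For the scalar reduced dynamics of an underactuated mechanical system, they obtain a family of solutions through a singular point, under an inequality that corresponds to our free case. They use the family to plan periodic motions. In [7] these are stabilized by a feedback that does not keep the constraint exact. We use the family itself as the stabilizing input.

**Approximate passage.** Approximate linearization [8], switching between exact and approximate laws [9], and continuation [1] accept an error near the singular set. Theorem 1 identifies when, locally, no error is needed.

**Stable inversion and minimum phase.** With a well-defined relative degree, hyperbolic zero dynamics gives a bounded noncausal inverse [10]. Grizzle, Di Benedetto and Lamnabhi-Lagarrigue [11] showed that, near an equilibrium, relative degree and minimum phase are necessary for an analytic compensator to track an open set of references. Our results show that neither is necessary near a periodic motion when general causal compensators are allowed. Recent work on global output lifting [12] assumes regular inversion, and [13] treats periodic linear plants in discrete time.

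**Tools.** Counting the bounded solutions at a singular point of a linear differential equation is classical [14, 15]. The local geometry is related to folded nodes and saddles of slow–fast systems [16]. Theorem 2(b) is an analogue, for square plants, of the fact that nonsquare linear systems generically have no zeros [17].

## 3 Problem setup and stable inversion

Consider the smooth plant
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m, \tag{1}$$
where some state coordinates may be angles. Fix a smooth $T$-periodic trajectory $(\bar x,\bar u)$ with output $\bar y$. Let $r_i\ge1$ be integers such that $L_gL_f^jh_i\equiv0$ for $j<r_i-1$, and put
$$\xi=(L_f^jh_i)_{j<r_i}\in\mathbb R^r,\qquad a=(L_f^{r_i}h_i)_i,\qquad \Lambda=(L_gL_f^{r_i-1}h_i)_i .$$
Here $r=\sum r_i$, and $d=n-r$ is the *internal dimension*.

For a reference $y^*$, let $\xi^*$ collect the derivatives of $y_i^*$ of order below $r_i$, and let $v$ collect those of order $r_i$. A trajectory has output $y^*$ on an interval if and only if $\xi(x)=\xi^*$ at one instant and, almost everywhere,
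$$a(x)+\Lambda(x)u=v. \tag{2}$$
Where $\Lambda$ is invertible, $D\xi$ has rank $r$ [2, Ch. 5] and
$$u=\Lambda(x)^{-1}(v-a(x)). \tag{3}$$

Write $\|\cdot\|_k$ for the uniform $C^k$ norm. A reference on $\mathbb R$ is *admissible* if it is $C^k$ and equals $\bar y$ on some left half-line. Any reference near $\bar y$ on $[0,\infty)$ has an admissible extension near $\bar y$ that depends only on its $k$-jet at $0$.

**Definition 1 (Stable inverse).** A *stable inverse* consists of constants $k,\varepsilon_0,K_0$ and a map that assigns to each admissible $y^*$ with $\|y^*-\bar y\|_k<\varepsilon_0$ a trajectory of (1) on $\mathbb R$, with measurable input, such that
$$h(x)\equiv y^*,\qquad \|x-\bar x\|_\infty+\|u-\bar u\|_\infty\le K_0\|y^*-\bar y\|_k. \tag{4}$$
It has *preview* $\Delta$ if, for every $t$, references that agree up to time $t+\Delta$ give trajectories that agree up to time $t$. It is *causal* if $\Delta=0$.

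Along the nominal motion set $A=D_x(f+g\bar u)$, $B=g$, $C=D_x(a+\Lambda\bar u)$, $\Xi=D\xi$, and write $\Lambda(t)=\Lambda(\bar x(t))$. The variational system is
$$\dot\chi=A\chi+B\mu,\qquad \tilde y=Dh\,\chi, \tag{5}$$
and its solutions satisfy
$$\Xi\chi=(\tilde y_i^{(j)})_{j<r_i},\qquad C\chi+\Lambda\mu=(\tilde y_i^{(r_i)})_i. \tag{6}$$
By the *zero dynamics* we mean the solutions of (5) with $\tilde y\equiv0$ and locally bounded $\mu$.

A *crossing* is a zero $t_j$ of $\det\Lambda(t)$. At a simple zero, $\Lambda(t_j)$ has corank one, and its left and right null vectors $w,\rho$ satisfy $w^T\dot\Lambda\rho\ne0$.

**Definition 2 (Free and pinned crossings).** The *exponent* of a simple crossing is
$$\alpha_j=-\,\frac{w^TCB\rho}{w^T\dot\Lambda\rho}\bigg|_{t=t_j}. \tag{7}$$
The crossing is *free* if $\alpha_j>1$ and *pinned* if $\alpha_j<1$. We set $\sigma_j=+1$ and $\sigma_j=-1$ respectively. It is *nondegenerate* if the $r+1$ rows of $\Xi(t_j)$ and $w^TC(t_j)$ are linearly independent.

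Since $\Xi B\rho=0$ at a crossing, nondegeneracy holds whenever $\operatorname{rank}\Xi(t_j)=r$ and $\alpha_j\neq0$. We use two assumptions.

- **(A1)** There are $N\ge1$ crossings per period, all simple, and no exponent equals 1. We number them increasingly, with $t_{j+N}=t_j+T$, and put $I_j=(t_j,t_{j+1})$.
- **(A2)** System (5) is controllable on a compact subinterval of each $I_j$. Equivalently, no nonzero solution of $\dot p=-pA$ has $pB\equiv0$ on $I_j$.

## 4 Motivating example

A vehicle reverses at unit speed and pushes a trailer of length $L\in(0,1)$. With $\theta$ the direction of travel and $\varphi$ the direction of the trailer,
$$\dot x_1=\cos\theta,\quad \dot x_2=\sin\theta,\quad \dot\theta=u,\quad L\dot\varphi=\sin(\varphi-\theta),\qquad y=x_2+\kappa\cos\theta. \tag{8}$$
The output is one Cartesian coordinate of a point on the axle at lateral offset $\kappa\ne0$. The nominal motion is the unit circle:
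$$\bar u=1,\qquad \bar\theta=t,\qquad (\bar x_1,\bar x_2)=(\sin t,-\cos t),\qquad \bar\varphi=t+\arcsin L .$$
Positive $\kappa$ points toward the centre. Here $d=3$ and $\Lambda=-\kappa\sin\theta$, so $t_j=j\pi$.

With $\gamma=\sqrt{1-L^2}/L$, the zero dynamics is $\chi_2=\kappa\sin t\,\chi_\theta$ together with
$$\kappa\sin t\,\dot\chi_\theta=(1-\kappa)\cos t\,\chi_\theta,\qquad \dot\chi_1=-\sin t\,\chi_\theta,\qquad \dot\chi_\varphi=\gamma(\chi_\varphi-\chi_\theta). \tag{9}$$
It contains the jackknife mode $\chi_\varphi=e^{\gamma t}$, so the plant is not minimum phase.

On $I_j$ the first equation gives $\chi_\theta=\nu_j|\sin t|^\alpha$, where $\alpha=(1-\kappa)/\kappa$ is the exponent (7). If $\alpha>1$, the input $\mu=\dot\chi_\theta$ is continuous for *every* sequence of amplitudes $\nu_j$. These amplitudes act on the trailer and do not appear in the output. The difficulty is to keep this freedom in the nonlinear plant, where the crossing times move and the future of the reference is unknown.

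## 5 The zero dynamics at a singularity

Choose $s_j\in I_j$ periodically. Let $J_j=[s_{j-1},s_j]$ and $Z_j=\ker\Xi(s_j)$. On $I_j$ the zero dynamics is a regular linear equation, and its solutions are labelled by $\chi(s_j)\in Z_j\cong\mathbb R^d$.

For a state $x$ near $\bar x(s_j)$, let $\zeta_j$ be the orthogonal projection of $x-\bar x(s_j)$ onto $Z_j$. We call it the *internal coordinate*. The pair $(\xi,\zeta_j)$ is a local chart.

Let $R_j\subset Z_{j-1}\times Z_j$ consist of the endpoint pairs of solutions of the zero dynamics on $J_j$. Write
$$R_j=\ker E_j,\qquad E_j=[\,E_j^-\mid E_j^+\,],$$
with $E_j$ of full row rank and periodic in $j$.

**Local model.** Put $t_j=0$. Block elimination gives smooth invertible matrices $P(x),Q(x)$ near $\bar x(0)$ with $P\Lambda Q=\operatorname{diag}(\beta,I_{m-1})$. Let $q$ be the first component of $Q^{-1}u$. Equation (2) determines the other components as smooth functions of $(x,v)$, and what remains is
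$$\dot x=F(x,v)+G(x)q,\qquad \beta(x)\,q=\psi(x,v), \tag{10}$$
where $G=gQe_1$ and $\psi=e_1^TP(v-a)$. Its linearization at fixed $v$ is
$$\dot\chi=A_0(t)\chi+G(t)\eta,\qquad b(t)\eta=c(t)\chi, \tag{11}$$
with $b=\beta(\bar x)$ and $c=D_x\psi-\bar q\,D\beta$.

Take $w^T=e_1^TP$ and $\rho=Qe_1$. Differentiating the identity
$$e_1^TP(a+\Lambda u-v)=\beta\,e_1^TQ^{-1}u-\psi$$
in $x$ at the crossing gives $c(0)=-w^TC$. Also $G(0)=B\rho$ and $\dot b(0)=w^T\dot\Lambda\rho$. Hence $\alpha_j=c(0)G(0)/\dot b(0)$.

**Lemma 1 (One dimension gained or lost).** *At a nondegenerate crossing satisfying (A1), $\dim R_j=d+\sigma_j$, so $E_j$ has $d-\sigma_j$ rows. If the crossing is free, both $E_j^\pm$ are onto. If it is pinned, both are injective.*

*Proof.* We drop the index $j$. Boundedness of $\eta$ in (11) forces $c(0)\chi(0)=0$. So the zero dynamics near $0$ consists of the solutions of (11) with bounded $\eta$ and
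$$\chi_0=\chi(0)\in H=\ker\Xi(0)\cap\ker c(0).$$
By nondegeneracy, $\dim H=d-1$.

Let $\Psi$ be the transition matrix of $A_0$. On $[-\delta,\delta]$, eliminating $\chi$ gives
$$\mathcal L\eta=\frac{c(t)\Psi(t,0)\chi_0}{t\,\dot b(0)},\qquad \mathcal L\eta(t):=\frac{b(t)\eta(t)-c(t)\int_0^t\Psi(t,s)G(s)\eta(s)\,ds}{t\,\dot b(0)}. \tag{12}$$
The right-hand side of the first equation is continuous. Let $\mathcal H\eta(t)=t^{-1}\int_0^t\eta$. Then $\mathcal L=I-\alpha\mathcal H+O(\delta)$ in operator norm on each of $C[-\delta,\delta]$, $L^\infty(0,\delta)$ and $L^\infty(-\delta,0)$.

The operator $I-\alpha\mathcal H$ commutes with rescaling of time, so we study it for $\delta=1$. The equation $(I-\alpha\mathcal H)\eta=\phi$ is a first-order linear equation for $\int_0^t\eta$. Its bounded solutions are
$$\eta(t)=\phi(t)+\alpha\int_0^1 s^{-\alpha}\phi(st)\,ds\qquad(\alpha<1),$$
$$\eta(t)=\phi(t)-\alpha\int_1^{1/|t|}s^{-\alpha}\phi(st)\,ds+\nu_\pm|t|^{\alpha-1}\qquad(\alpha>1),$$
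with independent constants $\nu_\pm$ on the two sides of $0$. If $\phi$ is continuous, both formulas tend to $\phi(0)/(1-\alpha)$ from either side.

Thus $I-\alpha\mathcal H$ is onto on all three spaces. Its kernel has dimension $(1+\sigma)/2$ on each half-interval and $1+\sigma$ on $C[-1,1]$. Surjectivity and the dimension of the kernel persist under small perturbations, so the same holds for $\mathcal L$ when $\delta$ is small.

The solutions of (12) therefore form a space of dimension $(d-1)+(1+\sigma)$. Each extends uniquely to $J$ and is determined by its two endpoint values. This gives $\dim R$.

A solution with zero left endpoint vanishes for $t\le0$. Such solutions correspond to the kernel of $\mathcal L$ on $(0,\delta)$, so $\dim\ker E^+=(1+\sigma)/2$. The same holds for $E^-$, and counting rows finishes the proof. ∎

## 6 Crossing singularities in the nonlinear plant

When the reference changes, the crossing time moves. The implicit function theorem must therefore be applied with that time as an unknown. From now on $\varepsilon=\|y^*-\bar y\|_k$.

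**Lemma 2 (Nonlinear crossing relation).** *Let $t_j$ be as in Lemma 1, and let $k\ge\max r_i+2$. Near $(0,0,\bar y)\in Z_{j-1}\times Z_j\times C^k(J_j)$ there is a $C^1$ map $\Theta_j$, with $\Theta_j=0$ and $D_\zeta\Theta_j=0$ at that point, such that the following holds. Every nearby solution of*
$$E_j^-\zeta_-+E_j^+\zeta_+=\Theta_j(\zeta_-,\zeta_+,y^*) \tag{13}$$
*determines a trajectory on $J_j$ with continuous input, output $y^*$, internal coordinates $\zeta_-,\zeta_+$ at the ends, and*
$$\|x-\bar x\|_\infty+\|u-\bar u\|_\infty=O(|\zeta_-|+|\zeta_+|+\varepsilon). \tag{14}$$

*Proof.* Keep $t_j=0$ and the $\delta$ of Lemma 1. The unknowns are a crossing state $x_0$, a crossing time $\tau$, and $q\in C[-\delta,\delta]$. Put $v_\tau(s)=v(\tau+s)$, and let $x(s)$ solve
$$\dot x=F(x,v_\tau)+G(x)q,\qquad x(0)=x_0.$$
With $\mathcal D\phi(s)=(\phi(s)-\phi(0))/s$, define
$$\Gamma=\bigl(\beta(x_0),\ \ \psi(x_0,v(\tau))-\bar q(0)\beta(x_0),\ \ \xi(x_0)-\xi^*(\tau)\bigr)\in\mathbb R^{r+2},$$
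$$\Phi=q\,\mathcal D[\beta(x)]-\mathcal D[\psi(x,v_\tau)]\in C[-\delta,\delta].$$
Both are $C^1$ in $(x_0,\tau,q,y^*)$. Indeed, $(\tau,v)\mapsto v_\tau$ is $C^1$ from $\mathbb R\times C^2$ to $C^1$, the solution $x\in C^1$ depends smoothly on $(x_0,q,v_\tau)$, and $\mathcal D:C^1\to C^0$ is bounded.

If $\Gamma=\Phi=0$, then $t\mapsto x(t-\tau)$ solves (10) and has output $y^*$. We restrict it to $[-\delta/2,\delta/2]$ and extend it over $J_j$ by (3).

Now differentiate at the nominal point. Write a variation as $(x_0',\tau',q')$, with $x_0'=\chi_0+\dot{\bar x}(0)\tau'$. Then
$$D\Gamma=\bigl(D\beta\,\chi_0+\dot b(0)\tau',\ \ c(0)\chi_0,\ \ \Xi(0)\chi_0\bigr).$$
This map is onto, with a kernel of dimension $d-1$ in $(x_0',\tau')$. Moreover $\Gamma$ does not depend on $q$, and $D_q\Phi=\dot b(0)\mathcal L$. Hence the derivative of $(\Gamma,\Phi)$ in $(x_0,\tau,q)$ is onto, and its kernel $\mathcal K$ has dimension $d+\sigma_j$.

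The implicit function theorem gives a $C^1$ family of solutions, parametrized by $(\nu,y^*)$ with $\nu\in\mathcal K$ and tangent to $\mathcal K$ in $\nu$. Let $e(\nu,y^*)\in Z_{j-1}\times Z_j$ be the pair of internal coordinates at the ends. It is $C^1$, because evaluation of a $C^1$ function at a variable point is a $C^1$ operation.

A vector of $\mathcal K$, with state variation $x'$, gives the solution
$$\chi=x'-\dot{\bar x}\tau',\qquad \eta=q'-\dot{\bar q}\tau'$$
of (11), with $\chi(0)\in H$. If $\chi\equiv0$, the first component of $D\Gamma$ gives $\tau'=0$, and then $q'=0$. By Lemma 1 and equality of dimensions, $D_\nu e$ is an isomorphism of $\mathcal K$ onto $R_j$.

Let $\Pi$ be a projection onto $R_j$. Solve $\Pi e(\nu,y^*)=\Pi(\zeta_-,\zeta_+)$ for $\nu$, and set $\Theta_j=E_je(\nu,y^*)$. Its $\zeta$-derivative vanishes at the nominal point because $E_jR_j=0$. Since $(\Pi,E_j)$ is injective, (13) implies $e=(\zeta_-,\zeta_+)$. Estimate (14) follows from the $C^1$ dependence and the smoothness of $(\bar x,\bar q)$. ∎

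This construction reads the reference on all of $J_j$. At a free crossing that can be avoided. Fix an integer $\ell\ge2$ larger than every $\alpha_j$, and put
$$k_0=\max_i r_i+\ell .$$

**Lemma 3 (Causal passage).** *Let $t_j$ be nondegenerate and free, and let $k\ge k_0$. For every small pair $(\zeta_-,\zeta^\circ)\in R_j$ there is a causal rule that assigns to each $y^*$ near $\bar y$ a trajectory on $J_j$ with continuous input, output $y^*$ and initial internal coordinate $\zeta_-$. It satisfies (14) with $\zeta^\circ$ in place of $\zeta_+$, and it ends at*
$$\zeta_+=\zeta^\circ+o(|\zeta_-|+|\zeta^\circ|)+O(\varepsilon). \tag{15}$$

*Proof.* Since $E_j^+$ is onto, it has a right inverse $(E_j^+)^\dagger$. Solve
$$\zeta_+=\zeta^\circ+(E_j^+)^\dagger\Theta_j(\zeta_-,\zeta_+,y^*)$$
by contraction. Lemma 2 then gives a trajectory $x[y^*]$ with all the stated properties except causality. It is $C^1$-close to $\bar x$, so it has exactly one crossing time $\tau$.

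*Up to the crossing.* Before $\tau$, the trajectory $x[y^*]$ is the unique solution of (1), (3) from the given initial state. So this arc, and the arrival of $\tau$, are determined causally. The rule follows this arc.

*At the crossing.* Let $\hat y$ equal $y^*$ up to $\tau$. After $\tau$, let $\hat y-\bar y$ be the Taylor polynomial of order $k$ of $y^*-\bar y$ at $\tau$. Then $\hat y$ is known at time $\tau$, and $\|\hat y-\bar y\|_k=O(\varepsilon)$ on $J_j$. By the same uniqueness, $\hat x=x[\hat y]$ agrees with $x[y^*]$ up to $\tau$ and crosses at $\tau$. With $s=t-\tau\ge 0$,
$$v(t)-\hat v(t)=O(\varepsilon s^\ell).$$

*After the crossing.* We correct $\hat x$ so that it follows the true reference. Let $V(x,v)=F+G\psi/\beta$, and consider the region
$$0<s\le\delta',\qquad |x-\hat x(t)|\le s^\ell,\qquad |v-\hat v(t)|\le s^\ell .$$
There $\beta(x)=s(\dot b(0)+o(1))$ and $\psi/\beta=\hat q+O(s^{\ell-1})$, where $o(1)$ tends to zero with $\delta'$ and the size of the data. Consequently
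$$s\,D_xV=\frac{G(0)c(0)}{\dot b(0)}+o(1),\qquad s\,D_vV=O(1).$$
The limit matrix is $\alpha_j$ times a rank-one projection. We use a norm on $\mathbb R^n$ in which that projection has norm 1. Choose $\alpha'\in(\alpha_j,\ell)$, and fix $\delta'$ so that $|D_xV|\le\alpha'/s$ in the region for all small data.

Give continuous functions on $[\tau,\tau+\delta']$ the norm $\sup|\phi|/s^\ell$, and consider
$$\phi\longmapsto\int_\tau^t\bigl[V(\hat x+\phi,v)-V(\hat x,\hat v)\bigr]\,dt'.$$
On the unit ball this map has Lipschitz constant at most $\alpha'/\ell<1$, and it sends $0$ to an element of norm $O(\varepsilon)$. So it has a fixed point $\phi=O(\varepsilon s^\ell)$. Each Picard iterate depends causally on $v$, and hence so does $\phi$.

The trajectory $x=\hat x+\phi$ solves (10) with $q=\hat q+O(\varepsilon s^{\ell-1})$. Its input is therefore continuous, and its output is $y^*$. From $\tau+\delta'$ onward we use (3) again. The state and input stay within $O(\varepsilon)$ of those of $\hat x$, which gives (14) and (15). ∎

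## 7 Exact tracking: the rank test

Define a matrix $M(z)=M_0+z^{-1}M_1$ by
$$M(z)(\zeta_1,\dots,\zeta_N)=\bigl(E_j^-\zeta_{j-1}+E_j^+\zeta_j\bigr)_{j=1}^N,\qquad \zeta_0:=z^{-1}\zeta_N. \tag{16}$$
Suppose the crossings are nondegenerate, with $N_+$ free and $N_-$ pinned per period. Then $M$ has $Nd$ columns and $Nd-N_++N_-$ rows. It can be rectangular although the plant is square.

**Definition 3 (Zeros of a singular motion).** A number $z\in\mathbb C\setminus\{0\}$ is a *zero* if $M(z)$ does not have full row rank.

If every $R_j$ were the graph of a transition matrix, as in the regular case, the zeros would be the Floquet multipliers of the zero dynamics.

An *adjoint sequence* is a sequence of row vectors $(\lambda_j)_{j\in\mathbb Z}$ with
$$p_j:=\lambda_jE_j^+=-\lambda_{j+1}E_{j+1}^-. \tag{17}$$
Thus $z$ is a zero exactly when some nonzero adjoint sequence satisfies $\lambda_{j+N}=z^{-1}\lambda_j$. In particular, the zeros do not depend on the points $s_j$ or on which crossing is numbered first. We shall use two facts.

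- **(F1)** A nonzero adjoint sequence has some $p_i\ne0$, because each $E_j$ has full row rank.
- **(F2)** If $M_0$ is onto, an adjoint sequence that vanishes for all large $j$ is zero. Otherwise its last nonzero period block would annihilate $M_0$.

**Theorem 1 (Exact tracking through singularities).** *Assume (A1) and (A2).*

*(a) A stable inverse exists if and only if all crossings are nondegenerate and there is no zero with $|z|=1$.*

*(b) A causal stable inverse exists if and only if all crossings are nondegenerate and free and there is no zero with $|z|\ge1$.*

*(c) If a stable inverse with finite preview exists, there is no zero with $|z|\ge1$. Conversely, preview $T$ suffices if the crossings are nondegenerate, there is no such zero, and $M_0$ is onto for some choice of the first crossing.*

*The existence statements do not need (A2). They hold with $k=k_0$ and with continuous inputs.*

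*Proof of sufficiency.* Put $X_l=(\zeta_{lN+1},\dots,\zeta_{lN+N})$. The relations (13) become
$$M_0X_l+M_1X_{l-1}=\Theta(X,y^*)_l,\qquad l\in\mathbb Z, \tag{18}$$
where the right-hand side involves only $X_{l-1}$, $X_l$ and the reference on $[s_{lN},s_{lN+N}]$. Suppose $X$ solves (18) and $\|X\|_\infty=O(\varepsilon)$. The arcs of Lemma 2 then share $\xi$ and $\zeta_j$ at each $s_j$, so they join into a trajectory satisfying (4). By (3), the input is continuous at the joins.

Let $W$ be a bounded right inverse, on $\ell^\infty$, of the left-hand side of (18). The Lipschitz constant of $\Theta$ in $X$ tends to zero near the nominal point, and $\Theta(0,y^*)=O(\varepsilon)$. Hence iteration of $X\mapsto W\Theta(X,y^*)$ converges to a solution of size $O(\varepsilon)$.

*Part (a).* The matrix $M^*(MM^*)^{-1}$ is smooth on the unit circle, and its Fourier coefficients are real and summable. Take $W$ to be convolution with them.

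*Part (c).* Let $\mathsf A=-M_0^\dagger M_1$, and let the columns of $\mathsf B$ span $\ker M_0$. Suppose a row $p\ne0$ satisfies $p\mathsf B=0$ and $p\mathsf A=zp$ with $z\ne0$. Then $p=\lambda M_0$ for some $\lambda\neq0$, and $\lambda M(z)=0$. By the Hautus test, $(\mathsf A,\mathsf B)$ is stabilizable. So there is a matrix $S=\mathsf A+\mathsf B\mathsf K$ of spectral radius below 1, and $M_0S+M_1=0$.

Let $W$ send a bounded sequence $(\vartheta_l)$ to the bounded solution of
$$X_l=SX_{l-1}+M_0^\dagger\vartheta_l .$$
In every iterate of $W\Theta$, and hence in the limit, $X_l$ depends only on the reference up to time $s_{lN+N}$. This is preview $T$.

*Part (b).* The matrix $M_0$ is block triangular, and its diagonal blocks $E_j^+$ are onto. So $M_0$ is onto and $S$ is available.

At time $s_{lN}$, compute the plan $(\zeta^{\rm p}_{lN+1},\dots,\zeta^{\rm p}_{lN+N})=SX_{l-1}$, and set $\zeta^{\rm p}_{lN}=\zeta_{lN}$. Consecutive planned values form pairs in $R_j$. On entering $J_j$ with actual coordinate $\zeta_{j-1}$, apply Lemma 3 with
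$$\zeta^\circ=\zeta_j^{\rm p}-(E_j^+)^\dagger E_j^-(\zeta_{j-1}-\zeta^{\rm p}_{j-1}),$$
so that $(\zeta_{j-1},\zeta^\circ)\in R_j$. This rule is causal, and it reproduces the nominal motion as long as $y^*=\bar y$. Applying (15) $N$ times gives
$$X_l=SX_{l-1}+o(|X_{l-1}|)+O(\varepsilon).$$
In a norm for which $S$ is a strict contraction, induction from $X_l=0$ in the far past gives $\|X\|_\infty=O(\varepsilon)$. This proves (4). ∎

*Proof of necessity.* Let $\tilde y$ be smooth, with bounded derivatives, and zero on a left half-line. Apply the inverse to $\bar y+\epsilon\tilde y$. By (4), the quotients $(x-\bar x)/\epsilon$ and $(u-\bar u)/\epsilon$ are bounded, and the first is uniformly Lipschitz. Along a sequence $\epsilon\to0$ they converge, locally uniformly and weak-$*$ respectively, to a bounded solution $(\chi,\mu)$ of (5) with output $\tilde y$. If the inverse has preview $\Delta$, then $\chi$ vanishes until $\Delta$ before the support of $\tilde y$ begins.

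*Nondegeneracy.* Multiply the second equation of (6) by $w^T$ and let $t\to t_j$. The term in $\mu$ tends to zero. Hence $\Xi\chi(t_j)$ and $w^TC\chi(t_j)$ take values that can be prescribed arbitrarily through the jet of $\tilde y$. The corresponding $r+1$ rows must be independent.

*Test references.* By (A2), for each $\iota\in Z_j$ there is a smooth solution $\chi^\iota$ of (5) on $I_j$ that vanishes near $t_j$ and, near $t_{j+1}$, equals the zero-dynamics solution labelled $\iota$. Its output has compact support in $I_j$. Choose it linearly in $\iota$ and periodically in $j$.

For a bounded sequence $\iota_j$ that vanishes in the far past, let $\tilde y$ be the sum of these outputs. On $I_j$, the difference $\chi-\chi^{\iota_j}$ solves the zero dynamics. Its labels $\zeta_j$ are bounded, and at each crossing
$$(\zeta_{j-1}+\iota_{j-1},\ \zeta_j)\in R_j. \tag{19}$$
Complex sequences $\iota_j$ are allowed, by treating real and imaginary parts separately. For any adjoint sequence, (19) gives
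$$p_j\zeta_j-p_{j-1}\zeta_{j-1}=p_{j-1}\iota_{j-1}. \tag{20}$$

*Zeros.* Let $z$ be a zero. By (F1), choose $i$ and $\iota$ with $p_i\iota\ne0$.

If $|z|=1$, take $\iota_{i+lN}=z^l\iota$ for $l\ge0$, and all other terms zero. Then $p_j\zeta_j$ increases by $p_i\iota$ in each period, although both factors are bounded. This is impossible.

If $|z|>1$ and the preview is finite, take the single term $\iota_i=\iota$. Then $p_j\zeta_j$ vanishes in the far past, so it equals $p_i\iota$ for all $j>i$. This contradicts $p_j\to0$.

*Pinned crossings.* If $t_{i+1}$ is pinned, then $\dim R_{i+1}=d-1$. Take a single term $\iota_i$ outside the projection of $R_{i+1}$ to $Z_i$. A causal inverse gives $\zeta_i=0$, which contradicts (19). ∎

**Remark 1 (Failure is of first order).** The necessity proof only uses that the output error is $o(\epsilon)$. When a necessary condition fails, no scheme with the gain bound in (4) and the corresponding preview achieves even that.

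Just after a free crossing, the law (3) is extremely sensitive to state errors. The inverse should therefore be run on the model, with a separate loop around the plant.

**Corollary 1 (Closed loop).** *Assume (A1) and (A2), and let $(x_d,u_d)$ be produced by a stable inverse. There is a periodic gain $K(t)$ such that, for small $\varepsilon$, the law $u=u_d+K(t)(x-x_d)$ makes $x-x_d$ and $y-y^*$ decay exponentially from all initial states near $x_d(0)$.*

*Proof.* A controllable periodic system has a continuous periodic gain with $A+BK$ exponentially stable [19]. By (4), the error $e=x-x_d$ satisfies $\dot e=(A+BK)e+O((\varepsilon+|e|)|e|)$. Such a perturbation preserves local exponential stability. ∎

## 8 Counting free and pinned crossings

For generic internal dynamics, much of the test can be read from the signs $\sigma_j$. Define the *deficit*
$$\omega=\sup_{i\le j}\,\bigl(-\sigma_{i+1}-\dots-\sigma_j\bigr)\in\{0,1,\dots,\infty\}.$$
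It is the largest excess of pinned over free crossings in a consecutive run. It is infinite exactly when $N_->N_+$.

Let $\mathcal F$ be the space of smooth vector fields $\tilde f$ that vanish on the nominal orbit and satisfy $D\xi\,\tilde f\equiv0$, with the topology of $C^\infty$ convergence on compact sets. Replacing $f$ by $f+\tilde f$ changes only the internal dynamics. It preserves the motion, the functions $\xi,a,\Lambda$, the exponents and nondegeneracy. *Generically* will mean for all $\tilde f$ in an open dense subset of $\mathcal F$. We need one condition on the orbit.

- **(A3)** Each $I_j$ contains an instant at which $\frac d{dt}\xi(\bar x(t))\ne0$ and whose state is visited only once per period.

**Theorem 2 (Counting rule).** *Assume (A1), and let all crossings be nondegenerate.*

*(a) If $\omega>d$ and (A2) holds, there is no stable inverse.*

*(b) If $\omega\le d$, $N_+>N_-$ and (A3) holds, then a dense set of $\tilde f$ gives no zeros at all. Generically there is a stable inverse with preview $T$, and a causal one if $N_-=0$.*

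*(c) If $\omega\le d$, $N_+=N_-$ and (A3) holds, then generically there is a stable inverse and there are at most $d-\omega$ zeros. If $\omega=d$, preview $T$ generically suffices.*

Along a regular motion, an unstable Floquet multiplier of the zero dynamics survives every small perturbation. In case (b), by contrast, the internal dynamics that obstruct tracking form a nowhere dense set.

*Proof.* **Step 1: part (a).** A run of $L$ crossings with excess $\omega'$ gives $Ld+\omega'$ equations $E_j(\zeta_{j-1},\zeta_j)=0$ in $(L+1)d$ unknowns. If $\omega'>d$, the rows are dependent, so there is a nonzero adjoint sequence of finite support. Take a single term $\iota_i$ with $p_i\iota_i\ne0$. If a stable inverse existed, summing (20) over $j$ would give $p_i\iota_i=0$.

**Step 2: available perturbations.** We show that small elements of $\mathcal F$ replace each $E_{j+1}^-$ by $E_{j+1}^-U_j$, for any $U_j\in GL(Z_j)$ near the identity, $j=1,\dots,N$.

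Let $t^*\in I_j$ be given by (A3), and choose $s_j<t^*$. Near $\bar x(t^*)$ take coordinates $(\xi,\zeta)$ and a function $\vartheta(\xi)$ with $\vartheta(\xi(\bar x(t)))=t$. Let $Y(t)$ send a label in $Z_j$ to the $\zeta$-component of the corresponding zero-dynamics solution. Choose a narrow bump $\phi$ at $t^*$ with integral 1, and set
$$\Omega=\phi\,Y(\log U_j)Y^{-1}.$$
Let $\tilde f$ have $\xi$-component zero and $\zeta$-component $\Omega(\vartheta(\xi))\bigl(\zeta-\bar\zeta(\vartheta(\xi))\bigr)$, cut off away from this arc of the orbit. By (A3) its support can avoid the rest of the orbit.

Then $\tilde f\in\mathcal F$, and it adds $\Omega$ to the matrix of the zero dynamics. A solution with label $\zeta$ leaves the support as the unperturbed solution with label $U_j\zeta$. Also $\tilde f\to0$ as $U_j\to I$. This construction applies at every point of $\mathcal F$, so density reduces to density in $U=(U_1,\dots,U_N)$.

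**Step 3: $M_0$ is onto for an open dense set of $U$.** Suppose $\omega\le d$, so that $N_+\ge N_-$. Start the numbering just after a minimum, over one period, of the partial sums of the signs. Then $\Sigma_j=\sigma_1+\dots+\sigma_j\ge0$ for all $j\ge0$. The minors of $M_0$ are polynomial in $U$, so it suffices to find one good $U$.

Let $L_j\subset Z_j$ be the space of values $\zeta_j$ allowed by the first $j$ homogeneous equations with $\zeta_0=0$, and put $l_j=\dim L_j$. If the first $j-1$ block rows are onto, the first $j$ are onto provided that
$$E_j^-U_{j-1}L_{j-1}+E_j^+Z_j=\mathbb R^{d-\sigma_j}.$$

At a free crossing this condition is automatic. Both $E_j^\pm$ have rank $d-1$, so we can choose $U_{j-1}$ to make $l_j=1+\min(l_{j-1},d-1)$.

At a pinned crossing the ranges of $E_j^\pm$ are distinct hyperplanes. If $l_{j-1}\ge1$, choose $U_{j-1}$ so that $E_j^-U_{j-1}L_{j-1}$ is not contained in the range of $E_j^+$. The condition then holds, and $l_j=l_{j-1}-1$.

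In both cases $l_j=\min(l_{j-1}+\sigma_j,d)$. With $l_0=0$, this recursion has the solution
$$l_j=\min\Bigl\{\Sigma_j,\ \min_{1\le i\le j}(d+\Sigma_j-\Sigma_i)\Bigr\}.$$
It is nonnegative because $\omega\le d$. Hence $l_{j-1}\ge1$ at every pinned crossing, and the construction never stops.

**Step 4: no zeros when $N_+>N_-$.** Among the $U$ for which $M_0$ is onto, those that have a zero form a semialgebraic set. Suppose it has an interior point. A semialgebraic relation has a semialgebraic selection, and such a selection is $C^1$ on an open subset [18]. So on some open set there are $C^1$ functions $z(U)\ne0$ and $\lambda(U)\ne0$ with $\lambda M(z)=0$.

Fix $U$ in this set, and put $z_0=z(U)$. Since $M$ has more columns than rows, there is a nonzero polynomial vector $\zeta(z)$ with $M(z)\zeta(z)\equiv0$. After removing common factors, $\zeta(z_0)\ne0$. At $z_0$,
$$\lambda\,(\partial_zM)\,\zeta=-\lambda M\,\partial_z\zeta=0 .$$
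Differentiate $\lambda M=0$ in an arbitrary direction $U'$, and multiply by $\zeta(z_0)$. The terms containing derivatives of $\lambda$ and $z$ vanish. What remains is
$$\sum_{j=1}^N\lambda_{j+1}E_{j+1}^-\,U_j'\,\zeta_j(z_0)=0 .$$
Choose $j$ with $\zeta_j(z_0)\ne0$. Since $U_j'$ is arbitrary, $\lambda_{j+1}E_{j+1}^-=0$, and so $p_j=0$. Replacing $\lambda_i$ by zero for all $i>j$ now leaves a nonzero adjoint sequence. This contradicts (F2). Hence a dense set of $U$ has $M_0$ onto and no zeros.

**Step 5: the balanced case.** If $N_+=N_-$, an onto $M_0$ is invertible. The zeros are then the nonzero eigenvalues of $S=-M_0^{-1}M_1$. Multiplying $U_N$ by a scalar multiplies $S$ by that scalar, so a dense set of $U$ has no zero on the unit circle.

The number of zeros, with multiplicity, is the dimension of the space of two-sided solutions of $X_l=SX_{l-1}$. Suppose such a solution has $\zeta_i=0$. Setting $\zeta_j=0$ for $j<i$ gives another solution, so $\zeta_j=0$ for all $j\ge i$. Two-sided solutions lie in the subspace on which $S$ is invertible, so the original solution is zero.

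Restriction to a run with excess $\omega$ is therefore injective. By (F2) the equations of that run are independent, so their solution space has dimension $d-\omega$. This bounds the number of zeros.

**Step 6: openness.** Equation (12) describes the local solutions as the kernel of a surjective operator in $(\chi_0,\eta)$ that depends continuously on $\tilde f$. Hence $R_j$, and locally $E_j$, depend continuously on $\tilde f$. Full row rank of $M$ on either of the compact sets $|z^{-1}|\le1$ and $|z|=1$ is thus an open condition, and so is surjectivity of $M_0$. Parts (b) and (c) now follow from Theorem 1. ∎

## 9 Applications

### 9.1 Reversing with a trailer

**Proposition 1.** *Consider (8) along the circular motion of Section 4. If $0<\kappa<1/2$, there is a causal stable inverse. If $\kappa<0$, there is no stable inverse, even with unrestricted preview.*

*Proof.* Assumption (A2) holds because $\sin t$, $\cos t$ and $e^{-\gamma t}$ are linearly independent on every interval. At a crossing, $\Xi=dx_2$ and $C=\pm(1-\kappa)\,d\theta$, so the crossings are nondegenerate. If $\kappa<0$, they are all pinned and Theorem 2(a) applies.

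If $0<\kappa<1/2$, they are all free. By (9), the vector $\mathbf x_j=((-1)^j\chi_1(t_j),\chi_\varphi(t_j))$ satisfies
$$\mathbf x_{j+1}=\begin{pmatrix}-1&0\\0&e^{\gamma\pi}\end{pmatrix}\mathbf x_j+\begin{pmatrix}\int_0^\pi\sin^{\alpha+1}s\,ds\\[2pt]-\gamma\int_0^\pi e^{\gamma(\pi-s)}\sin^\alpha s\,ds\end{pmatrix}\nu_j .$$
The eigenvalues are distinct and both input entries are nonzero, so this system is controllable.

The pair $(\mathbf x_j,\nu_j)$ is a system of coordinates on $Z_j$. Every $\zeta_j$ is therefore attained by a zero-dynamics solution that vanishes in the far past. By (20) with $\iota=0$, every adjoint sequence has $p_j=0$ for all $j$. By (F1) there are no zeros, and Theorem 1(b) applies. ∎

A single steering input thus reproduces any nearby reference exactly and in real time, and it also keeps the trailer from jackknifing. For $\kappa=1/3$, four derivatives of the reference suffice.

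### 9.2 The ball and beam

The standard benchmark for loss of relative degree [8, 9] is
$$\ddot y=b_0(y\dot\theta^2-g_0\sin\theta),\qquad \ddot\theta=u,\qquad b_0,g_0>0 .$$
Here $r=3$, $d=1$ and $\Lambda=2b_0y\dot\theta$.

**Proposition 2.** *Along a periodic motion with $|\theta|<\pi/2$ that satisfies (A1), a stable inverse exists if and only if*
$$4\,\tfrac{d}{dt}(y\dot\theta)<g_0\cos\theta\quad\text{at every crossing.}$$
*In that case preview $T$ suffices. A causal stable inverse never exists.*

*Proof.* We first check (A2), in the coordinates $(y,\dot y,\theta,\dot\theta)$. A solution of $\dot p=-pA$ with $p_4\equiv0$ on $I_j$ satisfies
$$p_3=-\Lambda p_2,\qquad \dot p_3=b_0g_0\cos\theta\,p_2 .$$
So $|p_3|$ is monotone on $I_j$ and vanishes at both ends. It follows that $p_3$, $p_2$ and $p_1=-\dot p_2$ all vanish.

Next, $\Xi$ has full rank because $\cos\theta>0$, and $CB=\dot\Lambda-b_0g_0\cos\theta$. Hence
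$$\alpha_j=b_0g_0\cos\theta/\dot\Lambda-1 .$$
The sign of $\dot\Lambda$ alternates from one crossing to the next. Crossings with $\dot\Lambda<0$ are pinned, which excludes a causal inverse. A crossing with $\dot\Lambda>0$ is free exactly when the stated inequality holds.

If the inequality always holds, the crossings are nondegenerate and alternate in type. A free crossing imposes no equation, and a pinned one imposes $\zeta_{j-1}=\zeta_j=0$. With a free crossing numbered first, $M(z)=M_0$ is invertible, and Theorem 1(c) applies.

If the inequality fails somewhere, that crossing is degenerate or $\omega\ge2>d$. In either case there is no stable inverse. ∎

Motions satisfying the inequality exist. Take $\theta=\epsilon\cos t$, and solve the linear equation for $y$ among functions with $y(t+\pi)=-y(t)$. This gives $y=b_0g_0\epsilon\cos t+O(\epsilon^3)$ in $C^2$. For small $\epsilon\neq0$ there are four simple crossings per period, and the inequality holds at each.

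### 9.3 The plants of the continuation study

The square kinematic plants of [1] have $d=0$, so their crossings are degenerate. In the relative-degree-two example of [1], the input vector field vanishes on the singular set. Every exponent is then $0$, and every crossing is pinned. Between crossings that plant is feedback equivalent to a controllable linear system, so (A2) holds.

None of these plants has a stable inverse along a periodic motion with simple crossings. For them, accepting some error, as [1] does, is unavoidable for finite-gain schemes.

## 10 Future directions

The results are local, use an exact model for the inverse, and give no estimate of the size of the neighbourhood. They leave out multiple zeros of $\det\Lambda$, the borderline exponent 1, and nonperiodic nominal motions. Theorem 1(c) also leaves finite preview undecided when there are no zeros with $|z|\ge1$ but $M_0$ fails to be onto for every numbering.

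There is also a design question. The exponents (7) depend on the output and on the motion, so one may try to place sensors or shape references in order to create free crossings.

## 11 Conclusion

Near a periodic motion satisfying (A1) and (A2), exact stable tracking through decoupling singularities is decided by one exponent and one rank condition per crossing, together with a finite matrix pencil. A pinned crossing rules out causal inversion, and too many of them rule out stable inversion altogether. A free crossing gives the controller an input that the output does not see. When all crossings are nondegenerate and free and (A3) holds, these inputs generically stabilize the internal dynamics, so causal exact tracking needs neither a well-defined relative degree nor minimum phase.

## References

1. A. Borisevich, Tracking through decoupling singularities: a singularity-robust homotopy-continuation extension of feedback linearization, arXiv:2607.10436, 2026.
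2. A. Isidori, *Nonlinear Control Systems*, 3rd ed., Springer, 1995.
3. R. Hirschorn and J. Davis, Output tracking for nonlinear systems with singular points, *SIAM J. Control Optim.* 25, 1987.
4. P. E. Crouch, I. Ighneiwa and F. Lamnabhi-Lagarrigue, On the singular tracking problem, *Math. Control Signals Systems* 4, 1991.
5. B. Jakubczyk and F. Lamnabhi-Lagarrigue, Tracking through singularities: regularity of the control, *Systems Control Lett.* 21, 1993.
6. M. Surov, S. V. Gusev and A. S. Shiriaev, New results on trajectory planning for underactuated mechanical systems with singularities in dynamics of a motion generator, *Proc. IEEE CDC*, 2018.
7. M. Surov, Virtual holonomic constraints in motion planning: revisiting feasibility and limitations, arXiv:2505.07983, 2025.
8. J. Hauser, S. Sastry and P. Kokotović, Nonlinear control via approximate input-output linearization: the ball and beam example, *IEEE Trans. Automat. Control* 37, 1992.
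9. C. J. Tomlin and S. S. Sastry, Switching through singularities, *Systems Control Lett.* 35, 1998.
10. S. Devasia, D. Chen and B. Paden, Nonlinear inversion-based output tracking, *IEEE Trans. Automat. Control* 41, 1996.
11. J. W. Grizzle, M. D. Di Benedetto and F. Lamnabhi-Lagarrigue, Necessary conditions for asymptotic tracking in nonlinear systems, *IEEE Trans. Automat. Control* 39, 1994.
12. Z. Liu, Global output lifting and surjectivity in invertible nonlinear MIMO systems, arXiv:2610.00160, 2026.
13. H. Okajima, Stable inversion of discrete-time linear periodically time-varying systems via cyclic reformulation, arXiv:2603.23147, 2026.
14. F. R. de Hoog and R. Weiss, Difference methods for boundary value problems with a singularity of the first kind, *SIAM J. Numer. Anal.* 13, 1976.
15. B. Malgrange, Sur les points singuliers des équations différentielles, *Enseign. Math.* 20, 1974.
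16. P. Szmolyan and M. Wechselberger, Canards in $\mathbb R^3$, *J. Differential Equations* 177, 2001.
17. E. J. Davison and S. H. Wang, Properties and calculation of transmission zeros of linear multivariable systems, *Automatica* 10, 1974.
18. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998, Chs. 6–7.
19. S. Bittanti and P. Colaneri, *Periodic Systems: Filtering and Control*, Springer, 2009.
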